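\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\dep}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Locally Minimax Confidence Bands for Comparing Hit Enrichment Curves of Highly Correlated Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two virtual screening algorithms that rank ligands in nearly the same order can often be compared very precisely at a single testing fraction. We ask how much of this precision survives when the comparison must hold along the whole hit enrichment curve. The answer is an explicit half-width, obtained by grouping ligands according to the distance between their two ranks and then pooling adjacent violators. Let $\delta$ be the mean distance between the two percentile ranks. For continuous scores with arbitrary dependence, this half-width is a local minimax lower bound for every band, provided that $n\delta$ exceeds a power of $\log n$ and the expected number of actives is large. We also construct a band with finite-sample coverage for all continuous scores. Under a Lipschitz condition, and with the activity rate bounded below, it attains the bound when $\delta$ exceeds $n^{-1/2}$ by logarithmic factors; $n^{-1}$ replaces $n^{-1/2}$ if the score distributions are known. Both width bounds hold up to a factor arbitrarily close to one, a remainder proportional to $\sqrt{\delta/n}$, and a set of testing fractions of arbitrarily small measure. In the binormal model with equal curves and correlation $\rho\to1$ within these ranges, the optimal critical value is asymptotic to $\sqrt{\log\{1/(1-\rho)\}}$. In another example, the sup-t band is wider than necessary by a factor of order $\sqrt{\log n}$ on part of the curve.
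\end{abstract}

\noindent{\it Keywords:} Virtual Screening; Lift Curve; Simultaneous Inference; Minimax Lower Bound; Least Concave Majorant

\section{Introduction}\label{sec:intro}

A virtual screen orders a library of ligands so that the active ones are assayed early. Its success is recorded by the hit enrichment curve, which gives the share of actives recovered when a fraction $r$ of the library is tested. A new scoring method is often a modest revision of an old one, so the two orderings being compared may be very similar.

\citet{AH} developed inference for the difference between two such curves, building on the single-curve limit theory of \citet{JZ}. Their EmProc standard error accounts for correlation between the algorithms. Their sup-t band also accounts for correlation across testing fractions, which lowers the critical value below that of Bonferroni. After simulations on a grid of 25 testing fractions, they recommend this band for its coverage and width. How narrow could a band for the whole curve be?

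The difficulty is that the two correlations can work against each other. The difference in recall at $r$ involves only the ligands that one algorithm tests and the other does not. If each ligand moves only a short distance between the two orderings, there are few such ligands and the standard error is small. But these ligands are replaced by others as soon as $r$ changes slightly, so the curve contains many nearly independent comparisons. If instead a few ligands move a long way, the standard error can be equally small while the number of independent comparisons stays bounded. In general, distances of all sizes occur together.

This paper gives a formula that covers all of these cases. We prove that it is a lower bound for every band, without restricting the form of dependence between the scores, and we construct a distribution-free band that attains it under the conditions of Theorem 2. The formula shows that a critical value as large as that of a Bonferroni correction over all $n$ ranks is sometimes unavoidable. It also shows that the sup-t band can sometimes be narrowed by an unbounded factor on one part of the curve, at arbitrarily small relative cost on the part that determines its critical value.

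The closest optimality results concern a fixed number of asymptotically normal estimates. \citet{MP} show that the sup-t band is the narrowest among bands that multiply every standard error by the same constant, and \citet{FR} optimize over more general shapes. Recent bands for forecast comparisons \citep{PZL} and for ROC curves \citep{LY} are also calibrated from a fixed Gaussian limit. We know of no earlier lower bound for bands for hit enrichment curves.

Several of our tools come from elsewhere. Critical values that depend on scale are familiar from \citet{DS}. The concave majorant in our formula is the one that governs the maximum of the generalized random energy model \citep{De,BK}. Summing noise over the intervals that cover a point is the construction of \citet{BM}, and the truncated second moment in Lemma 2 adapts the argument of \citet{Be}. Here neither a tree structure, stationarity, nor normality is assumed, and the conclusion concerns all statistical procedures.

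Section \ref{sec:setup} introduces the formula. Section \ref{sec:lower} presents the lower bound, and Section \ref{sec:upper} the band that attains it. Section \ref{sec:revisit} returns to the binormal model and the sup-t band. Section \ref{sec:discuss} discusses limitations. Proofs are in the Appendices.

\section{Disagreement Between Ranking Algorithms}\label{sec:setup}

Let $\{(X_i,S_{1i},S_{2i});\,i=1,\ldots,n\}$ be a random sample from a distribution $P$. Here $X$ indicates activity, $\pi_+=P(X=1)>0$, and $S_k$ is the score from Algorithm $k$. Throughout, the marginal cdf $F_k$ of $S_k$ is continuous. The percentile rank $U_k=1-F_k(S_k)$ is then uniform, and Algorithm $k$ tests a ligand at fraction $r$ when $U_k\le r$. Put
\[
D_r=I(U_1\le r)-I(U_2\le r),\qquad \eta=\eta(U_1,U_2)=P(X=1\mid U_1,U_2).
\]
Because $E(D_r)=0$, the difference in recall is
\begin{equation}\label{eq:G}
\Delta(r)=\theta_{1r}-\theta_{2r}=G(r)/\pi_+,\qquad G(r)=E\{(X-\lambda)D_r\}\quad\text{for every }\lambda .
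\end{equation}

A ligand is \emph{disputed} at $r$ if $D_r\ne0$, which has probability $d(r)=E|D_r|$. The values of $r$ at which it is disputed form an interval, whose length $V=|U_1-U_2|$ we call its \emph{displacement}. Thus
\[
\delta=E(V)=\int_0^1 d(r)\,dr\le 1/2,
\]
and a small $\delta$ means highly correlated rankings. We assume $\delta>0$.

For $0<x\le1$, let $\dep{x}$ be the positive integer $j$ with $e^{-j}<x\le e^{1-j}$. Split the variance of the disputed labels by displacement:
\[
m_j(r)=E\{\eta(1-\eta)\,|D_r|\,I(\dep V=j)\},\qquad v(r)=\sum_{j\ge1}m_j(r).
\]
For a summable nonnegative sequence $m$, let $\bar m_1\ge\bar m_2\ge\cdots$ be the increments of the least concave majorant of the partial sums $0,\,m_1,\,m_1+m_2,\ldots$. This is the nonincreasing fit to $m$ given by pooling adjacent violators. Define
\begin{equation}\label{eq:Gamma}
\Phi(m)=\sum_{j\ge1}\sqrt{2\bar m_j},\qquad \Gamma(r)=\Phi(m(r)).
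\end{equation}
The optimal half-width will be $\Gamma(r)/(\pi_+\sqrt n)$. For instance, if all disputed ligands have displacement $x$, then $\Gamma(r)=\sqrt{2\dep x\,v(r)}$, which corresponds to about $1/x$ independent comparisons.

A lower bound must require coverage at more than one distribution. Let $\cN(P,\zeta)$ be the set of distributions $Q$ with the same joint distribution of scores as $P$ and with activity probability
\[
\eta_Q=\eta+\vartheta\,\eta(1-\eta)\quad\text{for a function }\vartheta(U_1,U_2)\text{ with }|\vartheta|\le\zeta<1 .
\]
Equivalently, $dQ/dP=1+\vartheta(X-\eta)$. Over this neighborhood $\delta$ is constant, while $\pi_+$ and $\Gamma(r)$ change by factors between $1-\zeta$ and $1+\zeta$. Quantities without a subscript $Q$ refer to $P$.

\section{Confidence Bands for the Difference}

A band on an interval $\cI\subseteq(0,1)$ has the form $c(r)\pm h(r)$, where the center $c$ and half-width $h$ are measurable functions of $r$ and the data. It is \emph{valid} at $Q$ if, with probability at least $1-\alpha$ under $Q$, $|c(r)-\Delta_Q(r)|\le h(r)$ for all $r\in\cI$.

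\subsection{A Lower Bound for Every Band}\label{sec:lower}

\noindent\textbf{Theorem 1:} For each $\eps\in(0,1)$ there is a constant $C$, depending only on $\eps$, with the following property. Suppose that
\begin{equation}\label{eq:cond}
\zeta\le1/C,\qquad n\pi_+\ge C,\qquad n\zeta^2\delta\ge C\log^4(1/\delta).
\end{equation}
Let a band on $\cI$ be valid at every member of $\cN(P,\zeta)$. Then for some $Q\in\cN(P,\zeta)$, with probability at least $1-\alpha-\eps$ under $Q$,
\[
h(r)\ \ge\ \frac{(1-\eps)\Gamma(r)-C\sqrt\delta}{\pi_+\sqrt n}
\]
for all $r\in\cI$ outside a set of Lebesgue measure at most $\eps$.
\medskip

The bound applies even to bands built with full knowledge of $P$, and hence of the true thresholds. It holds at nearly all testing fractions at once, so it cannot be avoided on one part of the curve by widening the band on another.

It is enough that the band be valid whenever $\vartheta$ is infinitely differentiable with compact support in $(0,1)^2$. Any other $\vartheta$ is an $L_1(P)$ limit of such functions bounded by $\zeta$. Along the approximation, the laws of the sample converge in total variation and $\Delta_Q$ converges uniformly, so validity of a closed band passes to the limit. In the binormal model, therefore, requiring positive and continuously differentiable score densities, as \citet{AH} do, does not remove the bound.

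\subsection{A Band That Attains the Bound}\label{sec:upper}

\subsubsection{Methods}

Fix $\alpha,\eps\in(0,1)$ and $n\ge2$, and set
\begin{gather*}
b=\big\lceil\{2(1+1/\eps)^5\}^{1/\eps}\big\rceil,\qquad L=\lceil\log_b n\rceil,\qquad \beta_n=\sqrt{\log(8/\alpha)/(2n)},\\
x_l=(1+\eps)^2\,l\log b+(1+\eps)\log(4/\alpha).
\end{gather*}
The band has two versions. In the \emph{rank version}, $\widehat U_{ki}$ is the rank of ligand $i$ under Algorithm $k$ (best first) divided by $n$, and $\beta=\beta_n$. In the \emph{known-threshold version}, $\widehat U_{ki}=U_{ki}$ and $\beta=0$. The latter requires $F_1$ and $F_2$, which can be learned by scoring ligands without assaying them.

Define $\widehat D_{ir}$ from the $\widehat U_{ki}$ as $D_r$ was defined from the $U_k$, and let $\widehat Y_{ir}=\min_k|\widehat U_{ki}-r|$. Call ligand $i$ \emph{possibly disputed} if $\widehat D_{ir}\ne0$ or $\widehat Y_{ir}\le\beta$, and let $\widehat d(r)$ be the fraction of such ligands. With $\widehat T_{ir}=\dep{\max(\widehat Y_{ir}-\beta,1/n)}$ and $\lambda\in[0,1]$, put
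\begin{align*}
\widehat m_j(r,\lambda)&=\frac1n\sum_{i\text{ possibly disputed}}(X_i-\lambda)^2I(\widehat T_{ir}=j),\\
\Omega(r,\lambda)&=\sum_{k=1}^2\max_{|s-r|\le\beta}\Big|\frac1n\sum_{i=1}^n(X_i-\lambda)\{I(\widehat U_{ki}\le s)-I(\widehat U_{ki}\le r)\}\Big|.
\end{align*}
The term $\Omega$ pays for the unknown thresholds. With $\widehat\pi_+=\sum_iX_i/n$, the center and half-width are
\begin{align*}
\widehat\Delta(r)&=\frac1{n\widehat\pi_+}\sum_{i=1}^n(X_i-\lambda)\widehat D_{ir},\\
\widehat h(r)&=\frac1{\widehat\pi_+-\beta_n}\left[\frac{(1+\eps)\Phi(\widehat m)+\sqrt{2x_1\widehat d}}{\sqrt n}+\frac{2x_L+6}n+\Omega+\beta_n|\widehat\Delta|\right].
\end{align*}
At each $r$ we choose $\lambda$ to minimize $\widehat h(r)$. If $\widehat\pi_+\le\beta_n$, we report $[-1,1]$.

In the rank version $\sum_i\widehat D_{ir}=0$, so the center is exactly the estimator $\widehat\theta_{1r}-\widehat\theta_{2r}$ used by EmProc. The minimization over $\lambda$ takes the place of its kernel estimates of the activity rate at the threshold.

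\subsubsection{Results}

Coverage needs no further assumption. For the width we use the following condition, which allows any joint distribution of the scores.

\medskip\noindent\textbf{Condition L:} For a constant $K$, we have $\pi_+\ge1/K$ and
$|\eta(u_1,u_2)-\eta(r,r)|\le K(|u_1-r|+|u_2-r|)$ for all $r\in\cI$ and $u_1,u_2\in(0,1)$.

\medskip\noindent\textbf{Theorem 2:} (a) Both versions of $\widehat\Delta\pm\widehat h$ are valid on $(0,1)$, for every $n\ge2$ and every distribution with continuous scores and $\pi_+>0$.

(b) There is a constant $C=C(\alpha,\eps,K)$ with the following property. Let $P$ satisfy Condition L, and let $n\ge C$ and $\zeta\le1/C$. For the rank version assume $\delta\ge n^{-1/2}\log n$ and $\zeta\le\sqrt\delta$. For the known-threshold version assume $\delta\ge n^{-1}\log^3n$. Then for every $Q\in\cN(P,\zeta)$, with probability at least $1-\eps$ under $Q$,
\[
\int_{\cI}\left[\widehat h(r)-\frac{(1+2\eps)\Gamma(r)}{\pi_+\sqrt n}\right]_+dr\ \le\ C\sqrt{\delta/n}.
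\]

By Markov's inequality, the integrand is at most $(C/\eps)\sqrt{\delta/n}$ outside a set of measure $\eps$, so the two theorems match. Specifically, consider a sequence of distributions that satisfy Condition L with a fixed $K$ and have $\delta\to0$. If $n^{1/2}\delta/\log^2n\to\infty$, Theorem 1 and the rank version of Theorem 2 both apply with $\zeta=\sqrt\delta$. If $n\delta/\log^4n\to\infty$, Theorem 1 and the known-threshold version both apply with $\zeta\to0$ slowly enough. Where $\Gamma(r)/\sqrt\delta\to\infty$ the remainders are negligible, and $\Gamma(r)/(\pi_+\sqrt n)$ is the locally minimax half-width, including its constant.

\section{Revisit the Binormal Model and the Sup-t Band}\label{sec:revisit}

In the examples below, $\pi_+\in(0,1)$ is fixed and $(X,S_1)$ has the same distribution as $(X,S_2)$. With $\Lambda_r=P(X=1\mid U_1=r)$, the EmProc variance in Theorem 1 of \citet{AH}, evaluated at $P$, then reduces to
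\[
SE(r)^2=E\{(X-\Lambda_r)^2|D_r|\}/(n\pi_+^2).
\]
We write the half-width $\Gamma(r)/(\pi_+\sqrt n)$ as $q^*(r)SE(r)$, so that $q^*(r)$ is a critical value.

\subsection{Binormal Scores}

Take the binormal model that \citet{AH} use to study type I error. Given $X$, the scores are bivariate normal with common mean $\mu X$, unit variances and correlation $\rho$. Fix $\mu$ and a compact interval $\cI\subset(0,1)$, and let $\sigma=\sqrt{1-\rho}\to0$.

The difference $S_1-S_2\sim N(0,2\sigma^2)$ is independent of $(X,\bar S)$, where $\bar S=(S_1+S_2)/2$. Moreover, $\eta$ is a logistic function of $\bar S$ with bounded coefficients, so Condition L holds uniformly. A ligand is disputed when $|\bar S-t_r|<|S_1-S_2|/2$, where $t_r$ is the common threshold. Substituting $\bar S=t_r+\sigma y$ and using dominated convergence shows, uniformly on $\cI$, that $d(r)/\sigma$ has a positive limit. It also shows that, among disputed ligands, $\eta\to\Lambda_r$ in probability and $\log(V/\sigma)$ is bounded in probability. Since the score density is bounded, $\delta=O(\sigma)$. Hence
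\[
n\pi_+^2SE(r)^2\sim v(r)\asymp\delta\asymp\sigma .
\]
Apply inequality (\ref{eq:sandwich}) of Appendix A, with $J$ the integer part of $\log(1/\sigma)-\log\log(1/\sigma)$ on the left and of $\log(1/\sigma)+\log\log(1/\sigma)$ on the right. This gives $\Gamma(r)\sim\sqrt{2v(r)\log(1/\sigma)}$, that is,
\[
q^*(r)\sim\sqrt{\log\frac1{1-\rho}} .
\]

The critical value for a single curve does not depend on $\rho$, whereas that for the difference must diverge. For $1-\rho=n^{-2}\log^{10}n$, Theorem 1 still applies and $q^*(r)\sim\sqrt{2\log n}\sim z_{\alpha/(2n)}$. To first order, no band valid near this model can then guarantee a smaller width than a Bonferroni correction over all $n$ ranks.

\subsection{Equal Standard Errors, Different Bands}\label{sec:two}

Let $X$ be independent of the scores, so that $n\pi_+^2SE(r)^2=v(r)$. Obtain $U_2$ by moving $U_1$ a random distance $H\le0.1$ in a random direction, with reflection at 0 and 1. The two directions are equally likely, and $U_1$, $H$ and the direction are independent. Then $U_2$ is uniform, and for $r\in[0.1,0.9]$,
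\[
m_j(r)=\pi_+(1-\pi_+)E\{H\,I(\dep H=j)\},\qquad d(r)=E(H)\asymp\delta .
\]
The standard error depends on $H$ only through its mean.

Fix $p,\gamma\in(0,1)$ and let $x\to0$. Let $H=x^\gamma$ with probability $px^{1-\gamma}$, let $H=x$ with probability $1-p$, and let $H=0$ otherwise. Then $E(H)=x$ for all $p$ and $\gamma$. The partial sums of $m(r)$ jump to $pv(r)$ at $\dep{x^\gamma}$ and to $v(r)$ at $\dep x$, so (\ref{eq:Gamma}) gives
\[
\frac{q^*(r)}{\sqrt{2\log(1/x)}}\longrightarrow
\begin{cases}
1,&p\le\gamma,\\
\sqrt{p\gamma}+\sqrt{(1-p)(1-\gamma)},&p>\gamma .
\end{cases}
\]
Long moves thus bring no first-order saving until their share $p$ of the disputed ligands exceeds $\gamma$. Every limit in $(0,1]$ occurs, with the same two curves and the same standard errors on $[0.1,0.9]$.

\subsection{A Sup-t Band That Is Too Wide}

Now apply the construction of Section \ref{sec:two} separately within each half of $(0,1)$, with $x=n^{-1/3}$. In the early half let $H=0.1$ with probability $10x$ and $H=0$ otherwise. In the late half let $H=x$. The standard error has the same constant value $SE$ on $\cI_1=[0.1,0.4]$ and on $\cI_2=[0.6,0.9]$. However, $q^*(r)$ is bounded on $\cI_1$, while $q^*(r)\sim\sqrt{2\log(1/x)}$ on $\cI_2$.

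Testing fractions in $\cI_2$ that are at least $x$ apart have no disputed ligands in common, so their EmProc covariance is zero. On any grid of mesh at most $x$, the sup-t critical value computed from the true EmProc covariance is therefore at least $(1-o(1))\sqrt{2\log(1/x)}$. The sup-t band uses this value on $\cI_1$ as well.

By Theorem 2, with probability at least $1-\eps$, the rank version of our band has average half-width $O(SE)$ on $\cI_1$ and at most $(1+2\eps+o(1))\sqrt{2\log(1/x)}\,SE$ on $\cI_2$. It is narrower than the sup-t band by a factor of order $\sqrt{\log n}$ on $\cI_1$, and it loses a factor of at most $1+2\eps+o(1)$ on $\cI_2$.

\section{Discussion}\label{sec:discuss}

The cost of comparing two entire curves depends on how far ligands move between the orderings, and standard errors do not carry that information. Formula (\ref{eq:Gamma}) gives the cost separately at each testing fraction. A common critical value is wasteful when $q^*(r)$ varies substantially, since fine reshuffling late in the list then widens the band early in the list.

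The results have several limits. They identify a first-order constant only where $\Gamma(r)$ is much larger than $\sqrt\delta$, and the finite-sample constants in our band are too conservative to recommend it at moderate correlation. They concern coverage on a whole interval; on a fixed grid, the Bonferroni critical value stays bounded. The exceptional set of small measure may contain the very earliest testing fractions. The lower bound is locally minimax, so it does not exclude a band that is narrower at one particular distribution. Finally, when $\delta$ is below $n^{-1/2}$ times logarithmic factors, we have proved attainment only with known thresholds.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Properties of $\Phi$}

For a finite measure $\nu$ and a function $T$ with positive integer values, write $\Phi(\nu,T)$ for $\Phi$ applied to the sequence $\nu\{T=j\}$. We use the convention $0/0=0$.

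\medskip\noindent\textbf{Lemma 1:} For a summable nonnegative sequence $m$,
\begin{equation}\label{eq:dual}
\Phi(m)=\max_a\sum_ja_j\sqrt{m_j}=\min_w\sum_j\Big(w_j+\frac{m_j}{2w_j}\Big),
\end{equation}
where $a\ge0$ satisfies $a_1^2+\cdots+a_j^2\le2j$ for all $j$, and $w_1\ge w_2\ge\cdots\ge0$. Moreover:
\begin{enumerate}
\item[(a)] $\Phi$ is monotone and subadditive, and $\Phi(tm)=\sqrt t\,\Phi(m)$. Always $\Phi(m)\le\sum_j\sqrt{2jm_j}$. If $m_j=0$ for $j>J$, then $\Phi(m)\le(2J\sum_jm_j)^{1/2}$.
\item[(b)] If $T\le T_1+T_2$, then $\Phi(\nu,T)\le\Phi(\nu,T_1)+\Phi(\nu,T_2)$.
\item[(c)] If $t,x>0$ and $a_1^2+\cdots+a_j^2\le2(tj+x)$ for all $j$, then
$\sum_ja_j\sqrt{m_j}\le\sqrt t\,\Phi(m)+(2x\sum_jm_j)^{1/2}$.
\end{enumerate}

\noindent\textbf{Proof:} For admissible $a$ and $w$ we have $a_j\sqrt{m_j}\le w_ja_j^2/2+m_j/(2w_j)$, and summation by parts gives $\sum_jw_ja_j^2/2\le\sum_jw_j$. So the maximum is at most the minimum. On each maximal run where $\bar m$ is constant, $m$ and $\bar m$ have the same sum, and the partial sums of $m$ within the run do not exceed those of $\bar m$. Hence $a_j=\sqrt{2m_j/\bar m_j}$ and $w_j=\sqrt{\bar m_j/2}$ are admissible, and both give the value $\Phi(m)$.

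Part (a) follows from the maximum in (\ref{eq:dual}) and the Cauchy--Schwarz inequality. For (b), merge the minimizers $w'$ and $w''$ for $T_1$ and $T_2$ into one nonincreasing sequence $w$. Then $w_{i+j}\ge\min(w'_i,w''_j)$, so $1/w_T\le1/w'_{T_1}+1/w''_{T_2}$, and (\ref{eq:dual}) applies. For (c), write $a_j^2=y_j^2+z_j^2$ with $y,z\ge0$ and $\sum_{i\le j}z_i^2=\min(2x,\sum_{i\le j}a_i^2)$. Then $y/\sqrt t$ is admissible and $a_j\le y_j+z_j$. \hfill$\square$

\medskip
A ligand disputed at $r$ with $\dep V=j$ has $|U_1-r|\le e^{1-j}$, so $m_j(r)\le e^{1-j}/2$. By Lemma 1(a), deleting the terms with $j>J$ lowers $\Gamma(r)$ by at most $C_0\sqrt{Je^{-J}}$, for an absolute constant $C_0$. Taking $a_j$ proportional to $\sqrt{m_j}\,I(j\ge J)$ gives a lower bound, and so for every integer $J\ge1$,
\begin{equation}\label{eq:sandwich}
\Big\{2J\sum_{j\ge J}m_j(r)\Big\}^{1/2}\le\Gamma(r)\le\sqrt{2Jv(r)}+C_0\sqrt{Je^{-J}} .
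\end{equation}

\section*{Appendix B: Proof of Theorem 1}

We place a prior on $\cN(P,\zeta)$ under which, given the data, $G_Q(r)$ is a sum of independent bounded variables. The next lemma shows that such a sum makes a large excursion within any set of testing fractions that is not too small. Lebesgue measure is written $|\cdot|$.

\medskip\noindent\textbf{Lemma 2:} For $\eps\in(0,1/4)$ and $A>0$ there are constants $N_1$ and $C_1$ with the following property. Let $\xi_g$ be finitely many independent centered variables with $|\xi_g|\le2A$, where each index $g$ has a level in $\{1,\ldots,J\}$. Let $R\subseteq(0,1)$ have $|R|\ge\eps$. For $r\in R$, let $Z(r)=\sum_g\gamma_g(r)\xi_g$, and let $\cC_j(r)$ be a set of indices of level $j$ on which $|\gamma_g(r)|=1$, all measurable in $r$. Suppose that
\begin{enumerate}
\item[(i)] $\cC_j(r)$ and $\cC_j(s)$ are disjoint whenever $|r-s|>e^{1-j}$;
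\item[(ii)] $v_j(r)=\sum_{g\in\cC_j(r)}Var(\xi_g)$ is at least $N_1J$ whenever $\cC_j(r)$ is nonempty.
\end{enumerate}
Then with probability at least $1-\eps$, some $r\in R$ satisfies
\begin{equation}\label{eq:exc}
Z(r)\ge(1-2\eps)\Phi\big((v_j(r))_j\big)-C_1\sqrt{Var\,Z(r)} .
\end{equation}

\noindent\textbf{Proof:} Let $Z_j(r)=\sum_{g\in\cC_j(r)}\gamma_g(r)\xi_g$, with cumulant generating function $\psi_j$. Exponential tilting of $\xi_g$ by $t$ changes its density, and hence its variance, by a factor within $e^{\pm4A|t|}$. Put $\kappa=1+\eps/4$, and choose $N_1$ so that this factor lies in $[1/\kappa,\kappa]$ for $|t|\le2\sqrt{2/N_1}$. On that range, $v_j/\kappa\le\psi_j''\le\kappa v_j$.

Let $a(r)$ be the maximizer in Lemma 1 for $(v_j(r))_j$, and let $j_0$ be an integer to be chosen. Put $t_j=(1-\eps)a_j/\sqrt{v_j}$ if $j\ge j_0$ and $v_j>0$, and $t_j=0$ otherwise, including for $j>J$. By (ii), $t_j\le\sqrt{2/N_1}$. Define
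\[
\cE_j(r)=\exp\sum_{i\le j}\{t_iZ_i(r)-\psi_i(t_i)\},
\]
and let $\widetilde P_r$ be the probability measure with density $\cE_J(r)$.

The function $\psi_i(t)-\kappa v_it^2/2$ is concave on the range above and vanishes at zero. With $p=\eps/4$, it follows that
\[
\psi_i((1+p)t_i)-(1+p)\psi_i(t_i)\le\kappa\,p(1+p)\,v_it_i^2/2 .
\]
Summing over $i\le j$ gives
\[
\widetilde E_r\{\cE_j(r)^p\}\le\exp\{\kappa p(1+p)(1-\eps)^2j\}\le e^{p(1-\eps)j}.
\]
Let $B_r$ be the event that $\cE_j(r)\le e^{(1-\eps/2)j}$ for all $j$, and let
\[
M=\frac1{|R|}\int_R\cE_J(r)I(B_r)\,dr .
\]
Markov's inequality under $\widetilde P_r$ gives $1\ge E(M)\ge1-\sum_{j\ge j_0}e^{-\eps^2j/8}$.

Suppose $\dep{|r-s|}=j$. By (i), the factors of $\cE_J(r)$ and $\cE_J(s)$ at levels greater than $j$ involve disjoint sets of variables. They have mean one and are independent of the levels up to $j$. Therefore
\[
E\{\cE_J(r)I(B_r)\cE_J(s)\}\le E\big[\cE_j(r)\,I\{\cE_j(r)\le e^{(1-\eps/2)j}\}\,\cE_j(s)\big].
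\]
This is at most $e^{(1-\eps/2)j}$, and it is at most one if $j<j_0$. Such pairs $(r,s)\in R^2$ have measure at most $2e^{1-j}|R|$, so
\[
E(M^2)\le1+\frac{2e}{\eps}\sum_{j\ge j_0}e^{-\eps j/2}.
\]
By Chebyshev's inequality we can choose $j_0=j_0(\eps)$ so that $\Pr(M\ge1/2)\ge1-\eps/2$.

Under $\widetilde P_r$, the variance of $Z(r)$ is at most $\kappa\,Var\,Z(r)$, and its mean is
\[
\sum_j\psi_j'(t_j)\ge\frac{1-\eps}\kappa\sum_{j\ge j_0}a_j\sqrt{v_j}\ge(1-2\eps)\Phi\big((v_j)_j\big)-\sqrt{2j_0\,Var\,Z(r)} .
\]
For large $C_1$, (\ref{eq:exc}) thus fails with $\widetilde P_r$-probability at most $\eps/4$. Let $M'$ be defined like $M$, with $B_r$ replaced by the event that (\ref{eq:exc}) fails. Then $E(M')\le\eps/4$, so $\Pr(M'\ge1/2)\le\eps/2$. With probability at least $1-\eps$ we have $M'<M$, and then (\ref{eq:exc}) cannot fail on all of $R$. \hfill$\square$

\medskip
We prove Theorem 1 with $4\eps$ in place of $\eps$, where $\eps<1/4$. Constants below depend only on $\eps$. Set
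\[
A=10/\sqrt\eps,\qquad J=\lceil2\log(1/\delta)\rceil,\qquad \nu_0=A^2/(n\zeta^2).
\]
Let $N_0\ge2N_1$ be a constant to be chosen in Step 2. By (\ref{eq:cond}) we may assume $\zeta\le\eps/10$.

\medskip\noindent\underline{\em Step 1: Cells}

Define a measure on the unit square by $\nu(B)=E[\eta(1-\eta)I\{(U_1,U_2)\in B\}]$. It has no atoms, since $U_1$ is uniform. For each $j\le J$, take a grid of squares of side $e^{-j}/J$. Split the intersection of each square with $\{\dep V=j\}$ into \emph{cells} of $\nu$-mass exactly $\nu_0$ and a remainder of mass less than $\nu_0$. These cells have level $j$.

Let $\cC_j(r)$ consist of the level-$j$ cells in those squares on which $D_r$ is constant and nonzero. If there are fewer than $N_0J$ such cells, let $\cC_j(r)$ be empty instead. Condition (i) of Lemma 2 holds, because a ligand is disputed only on an interval of length $V$. Let $m'_j(r)\le m_j(r)$ be the total mass of $\cC_j(r)$, and set $m'_j=0$ for $j>J$.

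At levels $j\le J$, mass is lost in three ways.
\begin{itemize}
\item A disputed ligand may lie in a square on which $D_r$ is not constant. Then $\min_k|U_k-r|\le V/J$, so this loss integrates over $r$ to at most $2\delta/J$.
\item At most $(2eJ+2)^2$ squares at each level contain disputed ligands of that level. Their remainders have total mass at most $J(2eJ+2)^2\nu_0$.
\item The emptied levels have total mass at most $N_0J^2\nu_0$.
\end{itemize}
By (\ref{eq:cond}), the last two losses total at most $\delta/J$ when $C$ is large. Lemma 1(a), the tail bound in Appendix A and Jensen's inequality give
\[
\int_0^1\{\Gamma(r)-\Phi(m'(r))\}\,dr\le\sqrt{6\delta}+C_0\sqrt{Je^{-J}}\le C_2\sqrt\delta .
\]
The integrand is nonnegative. Hence, outside a fixed set of measure at most $2\eps$,
\begin{equation}\label{eq:good}
\Phi(m'(r))\ge\Gamma(r)-C_2\sqrt\delta/\eps\qquad\text{and}\qquad d(r)\le\delta/\eps .
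\end{equation}

\noindent\underline{\em Step 2: Prior and posterior}

For each cell $g$, draw $\xi_g$ independently from the density $A^{-1}\cos^2\{\pi\xi/(2A)\}$ on $[-A,A]$. Its Fisher information is $\pi^2/A^2\le\eps/10$. Let $\vartheta=\xi_g/\sqrt{n\nu_0}=\zeta\xi_g/A$ on cell $g$, and $\vartheta=0$ elsewhere. This defines a random $Q\in\cN(P,\zeta)$ with
\begin{equation}\label{eq:lin}
\sqrt n\{G_Q(r)-G(r)\}=\sqrt{\nu_0}\sum_g\gamma_g(r)\xi_g,\qquad \gamma_g(r)=\frac1{\nu_0}\int_gD_r\,d\nu .
\end{equation}
Here $|\gamma_g|\le1$, with equality on each $\cC_j(r)$, and $\nu_0\sum_g|\gamma_g(r)|\le d(r)$. The likelihood factors over cells, so the $\xi_g$ remain independent given the data. Let $\sigma_g^2\le A^2$ be their posterior variances.

Condition on all the scores. The labels in cell $g$ then carry Fisher information at most $W_g/(1-\zeta)$ about $\xi_g$, where $W_g=\sum_{i\in g}\eta_i(1-\eta_i)/(n\nu_0)$. The van Trees inequality \citep{GL} states that the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the prior mean of the sample information. Thus
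\[
E(\sigma_g^2\mid\text{scores})\ge\{W_g/(1-\zeta)+\eps/10\}^{-1}.
\]

Consider any $N$ cells, and denote averages over them by $\overline W$ and $\overline{\sigma^2}$. Then $\overline W$ has mean one and variance at most $1/(n\nu_0N)\le1/N$. If $\overline W\le1+\eps/10$, Jensen's inequality gives $E(\overline{\sigma^2}\mid\text{scores})\ge1-\eps/2$. Given the scores, the $\sigma_g^2$ are independent, so the conditional variance of $\overline{\sigma^2}$ is at most $A^4/N$. Two applications of Chebyshev's inequality yield $\Pr(\overline{\sigma^2}<1-\eps)\le C_3/N$, where $C_3$ does not depend on $N_0$.

Call $r$ \emph{spoiled} if $\overline{\sigma^2}<1-\eps$ for some nonempty $\cC_j(r)$. This has probability at most $C_3/N_0$, and we choose $N_0$ to make it at most $\eps^2$. By Fubini's theorem and Markov's inequality, the spoiled set has measure at most $\eps$ with probability at least $1-\eps$.

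\medskip\noindent\underline{\em Step 3: Coverage forces width}

Call $r\in\cI$ \emph{narrow} if $\pi_+\sqrt n\,h(r)<(1-4\eps)\Gamma(r)-C\sqrt\delta$. Fix data for which the narrow set has measure greater than $4\eps$ and the spoiled set has measure at most $\eps$. The set $R$ of narrow, unspoiled $r$ that satisfy (\ref{eq:good}) then has $|R|\ge\eps$.

Apply Lemma 2 under the posterior to the centered $\xi_g$, after multiplying all $\gamma_g(r)$ by the sign of $E\{G_Q(r)\mid\text{data}\}-\widehat\pi_+c(r)$, taken as $+1$ at zero. On $R$ we have $\nu_0v_j(r)\ge(1-\eps)m'_j(r)$, which gives (ii), and $\nu_0\,Var\,Z(r)\le A^2d(r)$. By (\ref{eq:good}) and (\ref{eq:lin}), with posterior probability at least $1-\eps$, some $r\in R$ satisfies
\begin{equation}\label{eq:far}
\sqrt n\,|G_Q(r)-\widehat\pi_+c(r)|\ge(1-3\eps)\Gamma(r)-C_4\sqrt\delta .
\end{equation}

Write $\pi_Q=Q(X=1)$. With probability at least $1-\eps$ we have $|\widehat\pi_+-\pi_Q|\le\sqrt{\pi_Q/(\eps n)}$, and then $\widehat\pi_+\le(1+\eps)\pi_+$ by (\ref{eq:cond}). Also $\pi_Q\Delta_Q(r)^2\le|G_Q(r)|\le d(r)$. If in addition the band covers $\Delta_Q$, then for $r\in R$,
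\begin{align*}
\sqrt n\,|G_Q(r)-\widehat\pi_+c(r)|&\le\sqrt n\,\widehat\pi_+h(r)+\sqrt n\,|\widehat\pi_+-\pi_Q|\,|\Delta_Q(r)|\\
&\le(1+\eps)\pi_+\sqrt n\,h(r)+\sqrt\delta/\eps .
\end{align*}
Since $r$ is narrow, this contradicts (\ref{eq:far}) once $C\ge C_4+1/\eps$.

Under the joint law of $Q$ and the data, the probability that the band covers while its narrow set has measure greater than $4\eps$ is therefore at most $3\eps$. The band covers with probability at least $1-\alpha$. So the narrow set has measure at most $4\eps$ with probability at least $1-\alpha-3\eps$. This holds on average over the prior, and hence for some $Q$. \hfill$\square$

\section*{Appendix C: Proof of Theorem 2}

\noindent\underline{\em Part (a): Coverage}

For a count $N$ with mean $u$, put $k(N,u)=N\log(N/u)-N+u\ge0$. \citet{Ag} proved that a multinomial vector with $q$ categories satisfies
\begin{equation}\label{eq:ag}
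E\exp\Big\{t\sum_{i=1}^qk(N_i,u_i)\Big\}\le(1-t)^{-(q-1)},\qquad 0\le t<1 .
\end{equation}
The sum here is $n$ times the relative entropy of the empirical frequencies. Taylor's theorem gives $k\ge(N-u)^2/\{2\max(N,u)\}$, and hence
\begin{equation}\label{eq:kl}
|N-u|\le\sqrt{2Nk}+2k,\qquad N\le2u+2k .
\end{equation}

For $l=1,\ldots,L$, divide $[0,1)$ into $b^l$ equal half-open intervals, and let $A_l(r)$ be the one containing $r$. Let $B_l(r)$ be the set of ligands for which $l$ is the first index such that $s\mapsto D_s$ is constant and nonzero on $A_l(r)$. Let $B_*(r)$ be the set for which $s\mapsto D_s$ is not constant on $A_L(r)$. These sets are disjoint, and together they contain every ligand disputed at $r$. The probability of $B_*(r)$ is at most $2b^{-L}\le2/n$.

Split each $B_l(r)$ into four categories by the values of $X$ and $D_r$, and let $k_l$ be the sum of $k(N,u)$ over them. Let $k_*$ be its value for $B_*(r)$. The categories of $B_1,\ldots,B_l$, together with $B_*$ when $l=L$, depend on $r$ only through $A_l(r)$. There are at most $5l$ of them. Add one category for all other ligands and use (\ref{eq:ag}) with $t=1/(1+\eps)$. The probability that their total exceeds $x_l$ is at most
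\[
(1+1/\eps)^{5l}e^{-x_l/(1+\eps)}\le(2b)^{-l}\alpha/4 .
\]
Summing over intervals and over $l$ shows that, with probability at least $1-\alpha/4$, for all $r$ and $l$,
\begin{equation}\label{eq:budget}
k_1+\cdots+k_l\le x_l,\qquad k_1+\cdots+k_L+k_*\le x_L .
\end{equation}

The empirical cdf of the $U_{ki}$ differs from the identity by more than $\beta_n$ with probability at most $2e^{-2n\beta_n^2}=\alpha/4$ for each $k$ \citep{Ma}. By Hoeffding's inequality, the same bound holds for the event $|\widehat\pi_+-\pi_+|>\beta_n$. We work outside these three events and assume (\ref{eq:budget}), which leaves probability at least $1-\alpha$. Then $|\widehat U_{ki}-U_{ki}|\le\beta$, so every disputed ligand is possibly disputed.

Fix any $r$ and $\lambda$, and put $s_l=\sum_{i\in B_l}(X_i-\lambda)^2$. By (\ref{eq:G}), (\ref{eq:kl}), (\ref{eq:budget}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
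\Big|\sum_i(X_i-\lambda)D_{ir}-nG(r)\Big|\le\sum_l\sqrt{2k_ls_l}+2x_L+6 .
\end{equation}
A ligand in $B_l$ has $\min_k|U_{ki}-r|\le b^{1-l}$, and $b^{1-l}>1/n$. Therefore $\widehat T_{ir}\ge(l-1)\log b$. Give it the weight $y_i=\sqrt{2k_l/s_l}$, or zero if $s_l=0$, and give all other ligands weight zero. Put $a_j^2=\sum_iy_i^2(X_i-\lambda)^2I(\widehat T_{ir}=j)$. By (\ref{eq:budget}),
\[
a_1^2+\cdots+a_j^2\le2\sum_{l\le1+j/\log b}k_l\le2\{(1+\eps)^2j+x_1\}.
\]
The Cauchy--Schwarz inequality and Lemma 1(c) now give
\[
\sum_l\sqrt{2k_ls_l}=\sum_iy_i(X_i-\lambda)^2\le\sum_ja_j\sqrt{n\widehat m_j}\le\sqrt n\Big\{(1+\eps)\Phi(\widehat m)+\sqrt{2x_1\widehat d}\Big\}.
\]

The set $\{i:U_{ki}\le r\}$ equals $\{i:\widehat U_{ki}\le s\}$ for some $s$ with $|s-r|\le\beta$. Replacing $D_{ir}$ by $\widehat D_{ir}$ in (\ref{eq:err}) therefore costs at most $n\Omega$. Finally,
\[
\Delta-\widehat\Delta=\{G-\widehat\pi_+\widehat\Delta+(\widehat\pi_+-\pi_+)\widehat\Delta\}/\pi_+,\qquad \pi_+\ge\widehat\pi_+-\beta_n .
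\]
Hence $|\Delta-\widehat\Delta|\le\widehat h$ for all $r$ and all $\lambda$, including the minimizing $\lambda$.

\medskip\noindent\underline{\em Part (b): Width}

It suffices to bound the half-width at $\lambda=\eta(r,r)$. Expectations are under $Q$, and constants depend only on $(\alpha,\eps,K)$. Choose $\beta'=C_5\beta$ with $C_5\ge1$ large. For $n\ge C$ and $\zeta\le1/C$, the event
\begin{equation}\label{eq:event}
\max_{k,i}|\widehat U_{ki}-U_{ki}|\le\beta',\qquad \widehat\pi_+-\beta_n\ge\frac{(1+\eps)\sqrt{1+\zeta}}{1+2\eps}\,\pi_+
\end{equation}
has probability at least $1-\eps/2$. Call a nonnegative random function \emph{negligible} if, on this event, it is bounded by a function whose integral over $\cI$ has expectation $O(\sqrt\delta)$. Put
\[
Y_r=\min_k|U_k-r|,\qquad \omega=4\beta'+1/n,\qquad J_n=1+\log n .
\]
The assumptions give $J_n\omega=O(\delta)$ and $J_n^3=O(n\delta)$.

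\emph{The main term.} Let $\widehat f(r)$ be the fraction of ligands with $Y_r\le\omega$, so that $E\widehat f(r)\le4\omega$. On (\ref{eq:event}), any other ligand is possibly disputed exactly when it is disputed. In that case $V\ge Y_r>1/n$ and
\[
\widehat T_{ir}\le\dep{Y_r/2}\le\dep V+\dep{Y_r/(2V)} .
\]
Let $\widetilde\nu$ put mass $(X_i-\lambda)^2/n$ on each disputed ligand with $Y_r>\omega$. By Lemma 1(a,b),
\[
\Phi(\widehat m)\le\Phi(\widetilde\nu,\dep V)+\Phi\big(\widetilde\nu,\dep{Y_r/(2V)}\big)+\sqrt{2J_n\widehat f}.
\]
The third term is negligible. A ligand is disputed with $\dep{Y_r/(2V)}=j$ on a set of $r$ of measure at most $4Ve^{1-j}$. So the second term has expected integral at most $\sum_j\sqrt{8je^{1-j}\delta}$, and it too is negligible.

For the first term, let $\widetilde m_j=\widetilde\nu\{\dep V=j\}$, which vanishes for $j>J_n$. Then
\[
\Phi(\widetilde m)\le\Phi(E\widetilde m)+\Big(2J_n\sum_j|\widetilde m_j-E\widetilde m_j|\Big)^{1/2}.
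\]
Since $E\sum_j|\widetilde m_j-E\widetilde m_j|\le\sqrt{J_nd(r)/n}$, the last term has expected integral at most $(4J_n^3\delta/n)^{1/4}=O(\sqrt\delta)$. For a disputed ligand, $|U_1-r|+|U_2-r|=V$. Condition L and the bound $dQ/dP\le1+\zeta$ then give
\[
E\{(X-\lambda)^2\mid U_1,U_2\}\le(1+\zeta)\{\eta(1-\eta)+K^2V^2\}.
\]
By Lemma 1(a),
\[
\Phi(E\widetilde m)\le\sqrt{1+\zeta}\,\Big\{\Gamma(r)+K\sum_j\sqrt{2je^{2-2j}d(r)}\Big\}.
\]
Thus $\Phi(\widehat m)$ is at most $\sqrt{1+\zeta}\,\Gamma(r)$ plus a negligible function.

\emph{The threshold term.} In the known-threshold version $\Omega=0$. In the rank version, on (\ref{eq:event}), each set $\{i:\widehat U_{ki}\le s\}$ with $|s-r|\le\beta$ equals $\{i:U_{ki}\le u\}$ for some $u$ with $|u-r|\le\omega$. Hence
\[
\Omega\le2\sum_k\sup_{|u-r|\le\omega}\Big|\frac1n\sum_i(X_i-\lambda)\{I(U_{ki}\le u)-I(U_{ki}\le r)\}\Big|.
\]
Write $X-\lambda=(X-\eta_Q)+(\eta_Q-\lambda)$. Given the scores, Doob's $L_2$ inequality applies on each side of $r$, so the first part contributes $O(\sqrt{\omega/n})$ in expectation. When $|U_k-r|\le\omega$ we have $|\eta_Q-\lambda|\le\zeta+K(2\omega+V)$, so the second part has expected integral $O\{\omega(\zeta+\omega+\delta)\}$. Since $\omega=O(n^{-1/2})=O(\delta)$ and $\zeta\le\sqrt\delta$, the function $\sqrt n\,\Omega$ is negligible.

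\emph{The remaining terms.} On (\ref{eq:event}), $\widehat d\le\widehat f+n^{-1}\sum_i|D_{ir}|$, so $\widehat d^{\,1/2}$ is negligible. The same holds for $\sqrt n\,\beta_n|\widehat\Delta|\le\sqrt n\,\beta_n\widehat d/\widehat\pi_+$ and for $(2x_L+6)/\sqrt n=O(n^{-1/2}\log n)$.

Consequently, on (\ref{eq:event}), $\pi_+\sqrt n\,\widehat h(r)$ is at most $(1+2\eps)\Gamma(r)$ plus a negligible function. Markov's inequality, at level $\eps/2$, completes the proof. \hfill$\square$

\end{document}
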